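# Confounder Selection When No Set Suffices: A Complete Criterion for Bias Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The back-door and disjunctive cause criteria find covariates that remove confounding, provided such covariates have been measured. When they have not, one can only ask which adjustment set leaves less bias. We answer this question for linear structural equation models on arbitrary acyclic graphs with hidden variables. We give a graphical condition, checkable in polynomial time, that is necessary and sufficient for one set to be no more biased than another at every parameter value. When the condition fails, the ratio of the biases is unbounded. We deduce exactly which covariates always reduce bias, which always amplify it, and when a least biased set exists. We also show that unrestricted nonparametric models allow only trivial guarantees of this kind.

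## 1. Introduction

Few investigators believe that the covariates in their study remove all confounding. They adjust in the hope of reducing it. The theory of confounder selection, reviewed by Guo, Lundborg and Zhao (2022), says little about this hope. The weakest assumption in that review is that some subset of the measured covariates is a sufficient adjustment set, in which case the disjunctive cause criterion of VanderWeele and Shpitser (2011) finds one. The review notes that, without this assumption, the criterion can do worse than adjusting for everything.

Advice for that situation rests on two heuristics. The first is to leave out instrumental variables, which amplify bias (Bhattacharya and Vogt, 2007; Pearl, 2010; Wooldridge, 2016; Ding, VanderWeele and Robins, 2017). The second is to include proxies of unmeasured confounders, which attenuate it (McCallum, 1972; Wickens, 1972; Ogburn and VanderWeele, 2012). VanderWeele (2019) combined the two in a modified disjunctive cause criterion. Their support comes largely from calculations on particular graphs. Other calculations show that adjusting for a true confounder can do harm by undoing a cancellation (Steiner and Kim, 2016). Cinelli, Forney and Pearl (2024) catalogue many examples, and Dalal et al. (2026) study the sensitivity of proxy adjustment.

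General results exist for neighbouring questions. Pearl and Paz (2014) characterized when two sets always have *equal* bias. Chaudhuri and Richardson (2003) and Chaudhuri (2014) ordered squared partial correlations, chiefly on trees and polytrees, and Peña (2023) factorized partial covariances in singly connected diagrams. These are the closest precedents for our work. For the *variance* of unbiased adjustment, a graphical theory is available (Henckel, Perković and Maathuis, 2022; Rotnitzky and Smucler, 2020). To our knowledge, there has been no complete criterion for comparing bias on general graphs.

This article provides one. Section 2 states the objective and explains why a model restriction is needed. Section 3 gives the criteria, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Bias reduction as an objective

Let $\mathcal G$ be a causal directed acyclic graph on $Z\cup\{A,Y\}$, with treatment $A$, outcome $Y$ and an edge $A\to Y$. The set $Z$ contains the pre-treatment covariates, measured or not. None is a descendant of $A$ or $Y$. The measured covariates form $S\subseteq Z$.

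Parents, ancestors and d-separations refer to the graph with $A\to Y$ removed, and every vertex is its own ancestor. A set $C\subseteq Z$ is *sufficient* if it d-separates $A$ from $Y$. We write $C+v$ for $C\cup\{v\}$ and put $\mathcal A(C)=\mathrm{An}(C\cup\{A,Y\})$. Let $b(C)$ be the effect obtained by adjusting for $C$, minus the true effect.

**Definition 1.** Given a class of models on $\mathcal G$, the set $C$ *dominates* $D$ if $|b(C)|\le|b(D)|$ in every model of the class.

### 2.1 Unrestricted models

First take all structural equation models on $\mathcal G$ with independent errors, finite-valued variables, binary $A$ and positive treatment probabilities. Adjustment is by the back-door formula for the average treatment effect.

**Proposition 1.** *In this class, $C$ dominates $D$ only if $b(C)=0$ in every model, or $b(C)=b(D)$ in every model.*

These two cases are covered by the back-door criterion and by Pearl and Paz (2014). Any further guarantee must restrict the mechanisms.

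### 2.2 Linear models

From now on the variables are real-valued and satisfy
$$X_v=\sum_{u\in\mathrm{Pa}(v)}\lambda_{uv}X_u+\varepsilon_v,$$
with an additional term $\tau X_A$ in the equation for $Y$. The coefficients are arbitrary, and the errors are uncorrelated with arbitrary positive variances. The bias $b(C)$ is the coefficient of $A$ in the population regression of $Y$ on $(A,C)$, minus $\tau$.

Only second moments matter. The guarantees below therefore also cover a binary treatment with any propensity function of its parents, when the covariates are Gaussian and the outcome equation is linear.

## 3. Criteria for bias reduction

### 3.1 Adding one covariate

A sufficient set dominates every set. A covariate that is d-separated from $A$ given $C$ leaves $b(C)$ unchanged. The following theorem covers all other cases.

**Theorem 1.** *Suppose $C$ is insufficient and $v\in Z\setminus C$ is d-connected to $A$ given $C$.*

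*(a) $C+v$ dominates $C$ if and only if $C+v$ is sufficient, or there is another covariate $x$ such that $A,Y,v$ are pairwise d-separated given $C+x$.*

*(b) $C$ dominates $C+v$ if and only if $v$ is d-separated from $Y$ given $C$, or there is a covariate $x$ such that $A,Y,v$ are pairwise d-separated given $C$ once the edges into $x$ are deleted.*

The variable $x$ need not be measured. Informally, $v$ always helps when *conditioning* on one variable would disconnect treatment, outcome and $v$. It always hurts when *intervening* on one variable would do so. Instruments correspond to intervening on $A$ itself.

**Example 1.** Consider $A\leftarrow H\to M\to Y$ together with $W\to M\to P$, where only $W$ and $P$ are measured. The modified disjunctive cause criterion selects both, since $W$ causes the outcome and $P$ is a proxy of $H$. Theorem 1 with $x=M$ shows that adding $P$ to the empty set always helps, and that then adding $W$ always hurts. With all parameters equal to one,
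$$b(\emptyset)=b(\{W\})=1/2,\qquad b(\{W,P\})=1/5,\qquad b(\{P\})=1/7.$$
So a cause of the outcome that is independent of treatment can be a pure bias amplifier.

**Example 2.** Consider $A\leftarrow H_i\to Y$ for $i=1,2$, and let $v$ be $H_1$ or an additional child of $H_1$. Then neither $\emptyset$ nor $\{v\}$ dominates the other.

### 3.2 Comparing two sets

The *factor graph* $\mathcal H$ has an *equation node* $\dot v$ for every vertex $v$, and a *variable node* $v$ for every vertex other than $A$. The node $\dot v$ is joined to the variable nodes of $v$ and its parents. Let $\mathcal H_C$ be the part of $\mathcal H$ belonging to $\mathcal A(C)$, with the variable nodes in $C$ deleted.

**Definition 2.** A *cover* of $\mathcal H_C$ is a path from $\dot A$ to $Y$, together with a matching of all remaining variable nodes to adjacent remaining equation nodes. The *core* $R(C)$ is the node set of the component of $\dot A$ in the union of all covers. It is empty if there is no cover, which happens exactly when $C$ is sufficient.

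The core is the part of the graph that determines the direction of the bias.

**Proposition 2.** *Two insufficient sets have the same core if and only if $b(C)b(D)\ge0$ at all parameter values.*

Suppose $C$ and $D$ share a core $R$. A *side path* is a path in $\mathcal H$ that starts in $R$, has all its other nodes outside $R$, and has no interior variable node in $C\cup D$. Our main result is the following.

**Theorem 2.** *For $C,D\subseteq Z$, the following are equivalent.*

1. *$C$ dominates $D$.*
2. *For some $\kappa<\infty$, $|b(C)|\le\kappa|b(D)|$ at all parameter values.*
3. *$b(C)$ lies between $0$ and $b(D)$ at all parameter values.*
4. *Either $C$ is sufficient, or all of the following hold:*
   - *(i) $R(C)=R(D)$;*
   - *(ii) no side path within $\mathcal A(D)$ leads from a core variable node to a variable node in $D\setminus C$;*
   - *(iii) no side path within $\mathcal A(C)$ leads from a core equation node $\dot u$ with $u\in\mathrm{An}(D+A)$ to a variable node in $C\setminus D$.*

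*Statement 4 can be checked in polynomial time.*

Condition (ii) says that $C$ is at least as informative as $D$ about the core variables. Condition (iii) says that $C$ leaves at least as much noise in the relevant core equations.

Statement 2 shows that there are no approximate guarantees. If the criterion fails, then for every $\kappa$ we have $|b(C)|>\kappa|b(D)|$ on a nonempty open set of parameters. Assuming faithfulness therefore changes nothing.

**Example 1 (continued).** Every subset of $\{W,P\}$ has core $\{\dot A,H,\dot M,M,\dot Y,Y\}$. Now add a covariate $U$ with parents $P$ and $W$. Theorem 2 shows that $\{P,U\}$ dominates $\emptyset$. This cannot be found by adding the two covariates in turn: $\{U\}$ has a different core, and adding $U$ to $\{P\}$ increases the bias.

### 3.3 Finding a least biased set

Call a subset of $S$ *least biased* if it dominates every subset of $S$. If some subset is sufficient, the disjunctive cause set is least biased. For the remaining case, let $S_0$ consist of the members of $S$ that have no child in $\mathcal A(S)$.

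**Theorem 3.** *Suppose no subset of $S$ is sufficient. A least biased set exists if and only if*
$$R(\emptyset)=R(S_0)=R(S).$$
*In that case, one such set $C^*$ consists of the members of $S$ that can be reached from a core variable node by a path in $\mathcal H$, within $\mathcal A(S)$, whose other nodes lie outside the core.*

In Example 1 with $S=\{W,P\}$, this gives $C^*=\{P\}$.

## 4. Discussion

Theorem 1 gives the exact scope of the two usual heuristics. The advice to drop instruments is correct but incomplete, because other covariates amplify bias just as surely. The advice to include proxies carries a narrow guarantee: a single covariate that changes the estimate is certain to help only when one scalar variable would complete the adjustment. When two insufficient sets have different cores, the graph does not even fix the relative sign of their biases.

Our criteria require the graph, including its hidden variables, and they concern linear models with scalar variables. They compare sets at all parameter values and do not address typical magnitudes or sampling variance. Knowledge of the signs or sizes of effects would permit further comparisons, which remain to be characterized.

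## Appendix A. Unrestricted models

*Proof of Proposition 1.* Dominance implies that $b(C)=0$ whenever $b(D)=0$. First consider models with $Y_0=0$. Take any two with $b(D)\ne0$, possibly identical. Rescale their outcomes so that $b(D)=1$ in both, and let $k_1,k_2$ be the values of $b(C)$. Adding constants to $Y_1$ makes the means $\mu_1,\mu_2$ of $Y_1$ arbitrary without changing any bias.

Run the two models independently. Let each covariate be the pair of its two versions, and let $A$ and $Y_1$ be the products of theirs. This is again a model on $\mathcal G$. Both the adjusted and the true means of $Y_1$ multiply, so
$$b(D)=\mu_1+\mu_2+1,\qquad b(C)=\mu_1k_2+\mu_2k_1+k_1k_2.$$
The second expression must vanish whenever the first does. Hence $k_1=k_2=k$ and $k^2=k$.

So $b(C)=k\,b(D)$ in all models with $Y_0=0$, for a single $k\in\{0,1\}$. Exchanging the treatment labels gives the same identity when $Y_1=0$. The bias is additive over the two arms, which completes the proof. ∎

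## Appendix B. Algebra of the factor graph

### B.1 The bias as an entry of an inverse

We may take $\tau=0$ and Gaussian errors. Write the equations as $\sum_u\ell_{vu}X_u=\varepsilon_v$, with $\operatorname{Var}\varepsilon_v=\omega_v>0$ and $\ell_{AA}=1$. The other *diagonal* coefficients $\ell_{vv}$ are arbitrary and nonzero. This describes the same models, and every edge of $\mathcal H$ now has its own coefficient. Identities below are identities of rational functions of the parameters.

Fix $C$, and put $s=\dot A$ and $t=Y$. Let $L$ be the coefficient matrix of $\mathcal H_C$, with equation nodes as rows and variable nodes as columns. Put $\Omega=\operatorname{diag}(\omega)$, $\|w\|^2=w^\top\Omega^{-1}w$ and $\Sigma=(L^\top\Omega^{-1}L)^{-1}$. Thus $\Sigma$ is the conditional covariance given $C+A$. Define
$$T=\begin{pmatrix}\Omega&L\\L^\top&0\end{pmatrix},\qquad
G=T^{-1}=\begin{pmatrix}\Omega^{-1}-\Omega^{-1}L\Sigma L^\top\Omega^{-1}&\Omega^{-1}L\Sigma\\ \Sigma L^\top\Omega^{-1}&-\Sigma\end{pmatrix}.$$
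The equation block of $G$ is positive semidefinite and its variable block is negative definite. Enlarging $\mathcal A(C)$ to any ancestral set leaves the existing entries unchanged. We write $T_C$ and $G^C$ when needed, and $T[M]$ for the principal submatrix on a node set $M$.

Deleting a node $n$ with $G_{nn}\neq0$ replaces $G_{ij}$ by $G_{ij}-G_{in}G_{nj}/G_{nn}$. For a variable node this is conditioning. For an equation node $\dot u$ it is the limit $\omega_u\to\infty$.

Let $F=F_C$ be the cofactor with $G_{st}=F/\det T$. We use the graph expansion of determinants (Harary, 1962); related expansions for Gaussian models appear in Jones and West (2005) and Draisma, Sullivant and Talaska (2013). A term of $\det T$ partitions the nodes into cycles, doubled edges and loops at equation nodes. A term of $F$ has in addition a path from $s$ to $t$. Terms with the same monomial differ only in the orientation of cycles, so they do not cancel.

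Every cycle is even and can be replaced by either of its two perfect matchings. Hence *the edges occurring in $F$ are exactly the edges of covers*. This also holds for induced subgraphs, and when $T_{mn}$ and $T_{nm}$ are treated as separate variables. The entries occurring in a determinant can be found by bipartite matching, which proves the complexity claim in Theorem 2. A cover also yields a term of $\det T$, because its path has a perfect matching.

Call $u\in\mathcal A(C)$ *upper* if $u\in\mathrm{An}(C+A)$, and *lower* otherwise.

**Lemma B.1.**

*(a) $b(C)=-G_{st}$.*

*(b) $G_{mt}\not\equiv0$ if and only if $m$ is connected to $t$ in $\mathcal H_C$.*

*(c) If $u$ is upper, then $G_{\dot u\dot u}\not\equiv0$ and some term of $\det T$ is free of $\ell_{uu}$. If $u$ is lower, then $G_{\dot u\dot u}\equiv0$, and $\det T$ is $\ell_{uu}^2$ times a polynomial free of all parameters at $u$ and $\dot u$.*

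*Proof.* (a) The conditional mean given $X_A=1$ and $X_C=0$ minimizes $\|L\xi+e_s\|^2$.

(b) For a variable node, $-G_{mt}$ is a partial covariance. For $m=\dot u$, it is a nonzero multiple of the partial covariance between $Y$ and a new source vertex pointing into $u$. Apply the moralization criterion (Lauritzen et al., 1990), together with the fact that a partial covariance vanishes identically exactly under d-separation (Spirtes, Glymour and Scheines, 2000).

(c) Note that $G_{\dot u\dot u}=\partial\log|\det T|/\partial\omega_u$. For upper $u$, follow a directed path to the first vertex of $C+A$. Match each variable node on it to the next equation, and every other variable node to its own equation. The resulting term contains $\omega_u$ and not $\ell_{uu}$. Lower variable nodes are adjacent only to lower equations, and that block of $L$ is triangular. So every term pairs each lower $u$ with $\dot u$. ∎

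In particular,
$$\frac{b(C+x)}{b(C)}=1-\frac{G_{sx}G_{xt}}{G_{xx}G_{st}}.\tag{1}$$

### B.2 Factorization

We use the following elementary fact.

**(Z)** Let $Q$ be irreducible and of degree one in some edge coefficient. Solving for that coefficient, at generic values of the other parameters, gives real zeros at which $Q$ changes sign. These can be chosen to avoid the zeros of any finitely many polynomials not divisible by $Q$.

Let $C$ be insufficient, with core $R$, and let $W$ be the set of other nodes of $\mathcal H_C$. A *cross edge* has exactly one end in $R$. Let $F_R$ be the $(s,t)$ cofactor of $T[R]$.

**Lemma B.2.** *We have $F=F_R\det T[W]$, even with $T_{mn}$ and $T_{nm}$ treated as separate variables. In the symmetric parameters, $F_R$ is a product of distinct irreducible polynomials, each of degree one in some edge coefficient.*

*Proof.* No term of $F$ uses a cross edge, which gives the factorization.

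Grade monomials by their degree at each node, counting a loop twice. Then $F_R$ is homogeneous, of degree one at $s,t$ and two elsewhere in $R$. Its divisors are therefore homogeneous too.

Suppose a nonconstant divisor has even degree at every node. Let $M$ be the set of nodes where its degree is two. Then $M\neq\emptyset$ and $s\notin M$. Neither the divisor nor the quotient contains an edge between $M$ and $R\setminus M$, contradicting the connectedness of the core. So no factor is repeated, and every irreducible factor has degree one at some node. ∎

*Proof of Proposition 2.* A nonzero $\det T[M]$ has sign $(-1)^k$, where $k$ is the number of variable nodes in $M$. So, generically, $b(C)$ has the sign of $F_R$ times a sign depending only on $R$. This proves one direction.

Conversely, suppose $F_{R(C)}F_{R(D)}$ never changes sign. By (Z) and Lemma B.2, the two polynomials have the same irreducible factors. They therefore contain the same edges. ∎

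### B.3 Outside the core

**Lemma B.3.** *Let $B$ be a component of $\mathcal H_C-R$, and let $N$ be its set of neighbours in $R$.*

*(a) For $n\in N$ and $m\in B\cup N$,*
$$G_{st}G_{nm}=G_{sn}G_{mt}=G_{sm}G_{nt}.\tag{2}$$

*(b) $N$ does not contain both a variable node and an equation node.*

*(c) Let $n\in N$. Starting from generic parameters, change any coefficients on edges within $B\cup\{n\}$. If $G_{nn}\equiv0$, then $b(C)$ is unchanged. Otherwise $G_{nm}\not\equiv0$ for all $m\in B$, and $b(C)$ changes by the same factor as $G_{nn}$.*

*Proof.* Assume $N\ne\emptyset$. Note that $t\notin N$, since its only neighbour lies in $R$. Put
$$\tilde G_{nm}=G_{nm}-G_{nt}G_{sm}/G_{st}.$$
This is the inverse of $T$ with row $t$ and column $s$ removed, padded with zeros. Two facts follow. First, $\tilde G_{nm}=\partial\log|F|/\partial T_{mn}$. Second, by Jacobi's identity, for $M$ avoiding $s$ and $t$ we have $\det\tilde G[M]\not\equiv0$ exactly when $\mathcal H_C-M$ has a cover.

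By Lemma B.2, $\tilde G_{nm}=\tilde G_{mn}$ on every edge within $W$, and both vanish on a cross edge. The equality $\tilde G_{nm}=\tilde G_{mn}$ is equivalent to $G_{sn}/G_{nt}=G_{sm}/G_{mt}$, and the denominators are nonzero by Lemma B.1(b). So this ratio takes a common value $r$ on $B\cup N$, and $\tilde G$ is symmetric on that set.

We claim that $\tilde G_{nn}=0$ for $n\in N$. This is immediate for $n=s$. Otherwise take an edge from $n$ into $B$, with variable end $x$ and equation end $f$. The graph $\mathcal H_C-\{x,f\}$ has no cover, since the edge belongs to none. Hence $\tilde G_{xx}\tilde G_{ff}=0$. There are two cases.

- If $n=f$, then deleting $x$ from a cover shows that $\tilde G_{xx}\not\equiv0$. So $\tilde G_{ff}=0$.
- If $n=x$, suppose that $\tilde G_{ff}=0$. Then $r/G_{st}=G_{ff}/G_{ft}^2\ge0$, and (1) gives $b(C+x)/b(C)\ge1$. Proposition 2 gives $R(C+x)=R$, contradicting $x\in R$. So $\tilde G_{xx}=0$.

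The claim says that $r/G_{st}=G_{nn}/G_{nt}^2$ for every $n\in N$. This is negative for variable nodes and nonnegative for equation nodes, which proves (b).

Next take distinct $n,n'\in N\setminus\{s\}$. The graph $\mathcal H_C-\{n,n'\}$ has no cover. For equation nodes, such a cover would also cover $\mathcal H_C-n$. For variable nodes, $n$ alone separates $s$ from $t$, by Lemma B.1(b) for $C+n$. Therefore $\tilde G_{nn'}\tilde G_{n'n}=0$. By symmetry, and because row $s$ is zero, $\tilde G$ vanishes on $N\times N$.

For $n\in N$, the equations $(T\tilde G)_{mn}=0$ with $m\in B$ now read $T[B]\tilde G_{Bn}=0$. The matrix $T[B]$ is generically invertible, so $\tilde G_{Bn}=0$. With symmetry, this proves (a).

For (c), put $U=B\cup\{n\}$. If $G_{nn}\equiv0$, then (2) gives $G_{Us}=0$, so column $s$ of $G$ is unaffected by the change. Otherwise (2) gives
$$G_{sU}=\alpha G_{nU},\qquad G_{Ut}=\beta G_{Un},\qquad G_{st}=\alpha\beta G_{nn}$$
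with $\alpha\beta\neq0$. In particular, $G_{nm}\not\equiv0$ on $B$. The new inverse has the form $G-G_{\cdot U}JG_{U\cdot}$ for some matrix $J$. So the last identity persists, with the same $\alpha$ and $\beta$. ∎

Let $v\in B$ be a variable node and suppose $G_{nn}\not\equiv0$. Then (2) implies
$$G_{nn}G_{ij}=G_{in}G_{nj}\quad\text{for all distinct }i,j\in\{s,t,v\}.\tag{3}$$
Whenever (3) holds for a node $n$ with $G_{nn}\not\equiv0$, formula (1) becomes
$$\frac{b(C+v)}{b(C)}=1-\frac{G_{vn}^2}{G_{vv}G_{nn}}.\tag{4}$$
This lies in $(0,1]$ if $n\ne v$ is a variable node, and in $[1,\infty)$ if $n$ is an equation node.

## Appendix C. Proofs of the criteria

### C.1 Soundness in Theorem 2

The implications $3\Rightarrow1\Rightarrow2$ are immediate. We prove $4\Rightarrow3$ for insufficient $C$. By continuity, we may take generic parameters.

For $E\in\{C,D\}$, let $W_E$ be the node set of $\mathcal H_E-R$. By Lemma B.3(b), the Schur complement of $T_E$ on $R$ has the form
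$$\begin{pmatrix}\Omega_R+\Gamma_E&L_R\\L_R^\top&-\Pi_E\end{pmatrix}.$$
To describe its blocks, let $\mathcal E_E(\xi)$ be the sum of $(L\xi)_f^2/\omega_f$ over the equation nodes $f\in W_E$, where $\xi$ vanishes on $E$. Then
$$h^\top\Pi_Eh=\min_{\xi_R=h}\mathcal E_E(\xi),\qquad g^\top\Gamma_Eg=\max_{\xi_R=0}\{2g^\top(L\xi)_R-\mathcal E_E(\xi)\}.$$
Let $\Delta(\Gamma_E,\Pi_E)$ be the absolute determinant of the Schur complement. Lemma B.2 gives
$$b(C)/b(D)=\Delta(\Gamma_D,\Pi_D)/\Delta(\Gamma_C,\Pi_C).$$

*Condition (ii) implies $\Pi_C\succeq\Pi_D$.* Take the minimizer $\xi$ for $C$, and extend it outside $\mathcal A(C)$ so that the equations there have zero residual. Let $K$ be the set of nodes of $W_D$, other than variable nodes in $C$, that are reachable from core variable nodes by side paths within $\mathcal A(D)$. Set $\xi$ to zero outside $K\cup R$. It then vanishes on $D$.

By (ii), each equation in $K$ has all its neighbours in $K\cup R\cup C$, so its residual is unchanged. All other equations in $W_D$ now have zero residual. Hence the minimum for $D$ is at most that for $C$.

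*Condition (iii) implies $g^\top\Gamma_Cg\ge g^\top\Gamma_Dg$ for $g$ supported on equations that are upper for $D$.* Take the maximizer for $D$, and extend it outside $\mathcal A(D)$ with zero residuals. Let $K$ be the set of nodes of $W_C$, other than variable nodes in $D$, that are reachable from those core equations by side paths within $\mathcal A(C)$. Set the maximizer to zero outside $K$. By (iii), this preserves the linear term and the residuals in $K$. All other residuals in $W_C$ vanish, which gives the inequality.

Let $\Theta\succeq0$ be the equation block of the inverse of the displayed block matrix at $(\Gamma,\Pi)=(0,\Pi_D)$. The inverse exists because a cover shows that $L_R$ has full column rank. Then
$$\Delta(\Gamma,\Pi_D)=\Delta(0,\Pi_D)\det(I+\Theta\Gamma).$$
The block of $G^D$ on the core equations is $(I+\Theta\Gamma_D)^{-1}\Theta$. By Lemma B.1(c), $\Theta$ is therefore supported on equations that are upper for $D$. Since $\Delta$ is also increasing in $\Pi$,
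$$\Delta(\Gamma_D,\Pi_D)\le\Delta(\Gamma_C,\Pi_D)\le\Delta(\Gamma_C,\Pi_C).\qquad∎$$

### C.2 Completeness in Theorem 2

Assume statement 2, with $C$ insufficient. Then $D$ is also insufficient, and by continuity
$$|F_C\det T_D|\le\kappa|F_D\det T_C|\tag{5}$$
for all real coefficients and all $\omega\ge0$.

**Proof of (i).** Let $R=R(D)$. By (5) and (Z), each irreducible factor of $F_R$ divides $F_C$ or $\det T_D$. The determinant is nonzero whenever the diagonal coefficients are nonzero and $\omega>0$. So, by (Z) and Lemma B.1(c), a factor dividing it must be $\ell_{uu}$ with $u$ lower for $D$.

Let $J$ be the set of $u$ such that $\ell_{uu}$ divides $F_R$ but not $F_C$. Then $Y\notin J$, and for some polynomial $Q$,
$$F_C=Q\cdot F_R\Big/\prod_{u\in J}\ell_{uu}.$$
Comparing degrees shows that $R$ lies in $\mathcal H_C$. It also shows that $Q$ has degree one at $u$ and $\dot u$ for $u\in J$, and degree zero elsewhere on $R$. If $J=\emptyset$, the edges of $F_C$ that meet $R$ are exactly those of $F_R$, and (i) follows.

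Suppose instead that $v\in J$. Weight the exponents generically, giving $\ell_{vv}$ a very negative weight. Let $\mu$ and $\mu_R$ be the monomials of largest weight in $F_C$ and $F_R$. They have the following properties.

- Neither contains a cycle, because a cycle has the average weight of its two doubled matchings. So both are covers.
- The exponent of $\ell_{vv}$ is zero in $\mu$ and one in $\mu_R$.
- $\mu_R$ divides $\mu\prod_{u\in J}\ell_{uu}$.

We specialize the parameters in two steps. First set to zero the cross edges that meet no $u$ or $\dot u$ with $u\in J$. None of these occurs in $\mu$, so $\det T_C$ remains a nonzero polynomial. The remaining cross edges do not occur in $\det T_D$, by Lemma B.1(c). Hence now $\det T_D=\det T[R]\det T[W_D]$, and
$$b(D)=b_R:=-F_R/\det T[R].$$
In particular, $\ell_{vv}^2$ divides $\det T[R]$.

Second, in the inequality $|b(C)|\le\kappa|b_R|$, set to zero all parameters except those in $\mu$ and the $\ell_{uu}$ with $u\in J$. The two covers ensure that both sides remain defined and not identically zero. Every surviving loop is at an isolated node. After these nodes are removed, $T_C$ and $T[R]$ both have the form $\left(\begin{smallmatrix}0&L\\L^\top&0\end{smallmatrix}\right)$ with $L$ square.

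Thus $b(C)/b_R$ is a bounded ratio of products of multi-affine polynomials. By (Z), its reduced denominator is constant. Being a bounded polynomial, it is a constant, and this constant is nonzero. But $b_R$ has a pole at $\ell_{vv}=0$, whereas $b(C)$ has none, because $\mu$ supplies a matching that avoids this edge. This contradiction proves (i).

**Proof of (ii) and (iii).** Suppose $n=m_0,m_1,\dots,m_k$ is a forbidden side path. If a path forbidden by (ii) leaves $\mathcal A(C)$, it first does so at an equation node $\dot w$. Replace the rest by a directed route from $w$ to the first vertex of $D$. This route stays outside $\mathcal A(C)$. For (iii), do the same with $C$ and $D$ exchanged.

In both cases the path now meets $\mathcal H_C$ in an initial segment ending at an even index. It meets $\mathcal H_D$ in an initial segment ending at an odd index. Also $G^D_{nn}\not\equiv0$, by Lemma B.1(c) when $n$ is an equation node.

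Fix generic parameters. Put $z_i=G^C_{m_in}$ for even $i$ and $z_i=G^D_{m_in}$ for odd $i$. Use $z_i=1$ if that entry is undefined or zero. Let $P$ be the symmetric matrix, supported on the edges of the path, with
$$P_{m_{i-1}m_i}=(-1)^{i-1}/(z_{i-1}z_i).$$
Add $\rho P$ to the coefficients. This gives valid parameters for all large $\rho$.

We use the least squares identities
$$|G_{nn}|=\max_{L^\top y=0}(2y_n-y^\top\Omega y)=\min_\xi\|e_n-L\xi\|^2\qquad(n\text{ an equation node}),$$
$$|G_{nn}|=\max_\xi(2\xi_n-\|L\xi\|^2)=\min_{L^\top y=e_n}y^\top\Omega y\qquad(n\text{ a variable node}).$$
Up to sign, each maximizer is the part of the column $G_{\cdot n}$ on nodes of the same kind as $n$.

Consider $C$. If its segment consists of $n$ alone, or if $G^C_{nn}\equiv0$, then $b(C)$ is unchanged. Otherwise $P$ annihilates the old maximizer, so $|G^C_{nn}|$ does not decrease. By Lemma B.3(c), neither does $|b(C)|$.

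Now consider $D$. Let $w$ be the part of the old column $G^D_{\cdot n}$ on nodes of the other kind. Then $Pw=e_n/z_0$ in $\mathcal H_D$. Use $\xi=z_0w/\rho$ in the first minimum, or $y=w/(1+\rho/z_0)$ in the second. This shows that $|G^D_{nn}|=O(\rho^{-2})$. Lemma B.3(c) gives $b(D)\to0$, contradicting statement 2. ∎

### C.3 Proof of Theorem 1

Regard part of $\varepsilon_A$ as a source vertex $I\to A$. The entries of $G$ between $s,t,v$ are nonzero multiples of the partial covariances between $I,Y,v$ given $C+A$. These three vanish exactly when $A,Y,v$ are pairwise uncorrelated given $C$.

*Sufficiency.* If $C+v$ is sufficient, there is nothing to prove. The other condition in (a) gives (3) with $n=x$. The first condition in (b) gives (3) with $n=s$.

Under the second condition in (b), we have $x\in\mathrm{An}(C+A)$. Otherwise, open paths from $A$ to $Y$ and from $A$ to $v$ would both enter $x$ and continue along directed edges. Then $Y$ and $v$ would remain connected after the deletion. Now let $\omega_x\to\infty$. The limit does not depend on the edges into $x$, so (3) holds with $n=\dot x$. In each case, (4) gives the conclusion.

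*Necessity.* We may assume that $C+v$ is insufficient. Suppose one of the two sets dominates the other. By hypothesis $G_{sv}\not\equiv0$. Also $G_{vt}\not\equiv0$, since $v$ is d-connected to $Y$ given $C+A$ through the collider $A$. So the ratio (1) is not identically one, and only one direction of dominance can hold. It therefore suffices to establish one of the conditions in (a) or (b).

By Theorem 2, the two sets share a core $R$. Add a new child $v^*$ of $v$ alone, and put $E=C+v^*$. A cover of $\mathcal H_E$ that uses $\dot v^*$ restricts to a cover of $\mathcal H_{C+v}$. Any other cover is a cover of $\mathcal H_C$ together with diagonal edges, since the variable nodes outside $\mathcal A(C)$ use up the remaining equations there. Both kinds of restricted cover extend, so $R(E)=R$.

The component of $v$ in $\mathcal H_E-R$ has a core neighbour $n$, because $G^E_{sv}\not\equiv0$. By (2), $G^E_{nn}\not\equiv0$, so (3) holds for $G^E$. If $n$ is a variable node, setting the coefficient of $v\to v^*$ to zero gives (a) with $x=n$.

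Suppose $n=\dot u$, so that $u$ is upper for $E$. Then the three partial covariances of $I,Y,v$ given $E+A$ tend to zero as $\omega_u\to\infty$. Put $O=E\cup\{A,Y,v\}$. Consider the directed paths from $u$ to $O$, stopped on first reaching $O$, and let $x$ be their last common vertex. It is upper for $E$, and is neither $Y$ nor $v^*$.

The error $\varepsilon_u$ reaches $O$ only through $x$, so the same limits hold as $\omega_x\to\infty$. They can be computed with the edges into $x$ deleted. If $x\in C+A$, the limit is simply the model without those edges, and (b) follows.

Otherwise, in the graph without those edges, write $X=X^0+\gamma\varepsilon_x$, where $X^0$ does not involve $\varepsilon_x$. Let $V$ be the covariance of $X^0$, let $E'=E+A$, and let $\sigma^0_{ij}$ be the partial covariances of $X^0$ given $E'$. Put
$$q=\gamma_{E'}^\top V_{E'E'}^{-1}\gamma_{E'},\qquad \eta_i=\gamma_i-V_{iE'}V_{E'E'}^{-1}\gamma_{E'}.$$
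The partial covariances of $X$ are $\sigma^0_{ij}+\eta_i\eta_j/(q+1/\omega_x)$. Hence
$$q\,\sigma^0_{ij}=-\eta_i\eta_j\quad\text{for distinct }i,j\in\{I,Y,v\}.\tag{6}$$

We claim that all three $\sigma^0_{ij}$ vanish. If $x=v$, then $X_v^0=0$ and $\eta_v\neq0$. So (6) gives $\eta_I=\eta_Y=0$, and the claim follows.

If $x\notin O$, regard $q$ as a positive semidefinite quadratic form, and the $\eta_i$ as linear forms, in the coefficients of the edges out of $x$. The $\sigma^0_{ij}$ do not depend on these coefficients. If one of them were nonzero, (6) would force $q$ to have rank one and all three $\eta_i$ to vanish on its kernel. The linear map from these coefficients to $\gamma_O$ would then have rank one. But Menger's theorem gives two directed paths from $x$ to $O$ that share only $x$, so its generic rank is at least two. This proves the claim.

By (6), the three partial covariances now vanish for every $\omega_x$. Setting the coefficient of $v\to v^*$ to zero gives (b). ∎

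### C.4 Proof of Theorem 3

Necessity follows from condition (i) of Theorem 2. Conversely, let $R$ be the common core. Since $R=R(S)$, it contains no variable node in $S$.

We first show that every $D\subseteq S$ has core $R$. Adding to a set $C$ a covariate of $\mathcal A(C)$ outside its core multiplies the bias by a positive factor, by (1), (2) and (4). It therefore preserves the core, by Proposition 2. Since $\mathcal A(S_0)=\mathcal A(S)$, we get $R(D\cup S_0)=R$.

Every cover of $\mathcal H_D$ extends by diagonal edges to a cover of $\mathcal H_{D\cup S_0}$, so it has no edge leaving $R$. Every cover of $\mathcal H_\emptyset$ gives a cover of $\mathcal H_D$, on deleting the matching edges at $D$ and adding diagonal edges. This leaves its part in $R$ unchanged. Hence $R(D)=R$.

It remains to check (ii) and (iii) for the pair $(C^*,D)$. A side path from a core variable node to a member of $D$ places that member in $C^*$, so (ii) holds.

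Suppose a side path led from a core equation node to some $v\in C^*$. By definition, $v$ is also reached from a core variable node. If $v\in S_0$, both paths arrive through $\dot v\notin R$. Otherwise $v$ is itself a node of $\mathcal H_{S_0}-R$. In either case, one component of $\mathcal H_{S_0}-R$ has core neighbours of both kinds, contrary to Lemma B.3(b). So (iii) holds, and $C^*$ dominates $D$. ∎
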